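# Maximizing the Margin Doubly Exponentially Fast via Spectral Steps and Norm Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly normalized gradient steps and norm rescalings can maximize the margin of linearly separable data. Wang, Min and Wu (2024) obtained the rate $e^{-\Omega(t)}$ for non-degenerate data, with rescaling radii defined through the unknown max-margin solution. We propose Spectral Rescaling Gradient Descent (SRGD), which uses the same two operations and computes its step sizes from recent gradients. On *every* separable dataset, its directional error and margin gap are eventually at most $\exp(-e^{t/(40k)})$, where $k$ may be taken to be the dimension or the number of support vectors. The rate is thus *doubly exponential*, and its exponent does not depend on the conditioning of the data. A restarted version needs no tuning. We also show that bounded step sizes cannot give this guarantee, whatever radii are chosen.

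## 1 Introduction

An over-parameterized classifier can fit its training set in many ways, and the optimizer decides which fit is returned. The basic model of this implicit bias is linear classification of separable data with an exponentially tailed loss.

In this model, gradient descent (GD) maximizes the $\ell_2$-margin at the rate $\mathcal O(1/\log t)$ (Soudry et al., 2018). Normalized gradient descent (NGD) makes the rate polynomial (Nacson et al., 2019), in fact $\mathcal O(1/t)$ (Ji and Telgarsky, 2021). Momentum gives $\tilde{\mathcal O}(1/t^2)$ (Ji et al., 2021). The fastest rate we know of for such dynamics is $e^{-\Omega(t)}$, proved by Wang, Min and Wu (2024, Theorem 6.1) for Progressive Rescaling Gradient Descent (PRGD).

That theorem requires the support vectors to have positive dual variables and to span the data. Its authors leave the removal of the spanning condition open. The radii in its proof are also computed from the max-margin solution itself.

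**Our Contributions.** We remove these restrictions and improve the rate.

- We show that the normalized gradient points almost exactly in the max-margin direction once a low-dimensional strongly convex problem is solved accurately. A block of $2k+1$ gradient steps raises the error of that problem to the power $3/2$ (Section 5).
- We prove that SRGD has error at most $\exp(-e^{t/(40k)})$ at all large times on every separable dataset (Theorems 6.1 and 6.2). Accuracy $\epsilon$ therefore costs at most $40k\log\log(1/\epsilon)$ steps plus a data-dependent constant.
- We prove lower bounds for bounded step sizes and arbitrary rescalings (Theorem 6.4). In particular, the exponential rate of constant-step PRGD fails without the spanning condition.

**Table 1.** Margin maximization rates on a fixed separable dataset.

| Algorithm | Extra assumption | Schedule uses $w^\star$ | Margin gap |
|---|---|---|---|
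| GD | none | no | $\mathcal O(1/\log t)$ |
| NGD | none | no | $\mathcal O(1/t)$ |
| Momentum | none | no | $\tilde{\mathcal O}(1/t^2)$ |
| PRGD | Assumption 3.2 | yes | $e^{-\Omega(t)}$ |
| **SRGD (Thms 6.1, 6.2)** | **none** | **no** | $\exp(-e^{t/(40k)})$ |

## 2 Related Work

**Margin Maximization in Gradient-based Algorithms.** The closest work is Wang, Min and Wu (2024), from which we take norm rescaling and the toy example of Section 4. Ji and Telgarsky (2021) analyzed the strongly convex problem orthogonal to the max-margin direction. Our splitting of the data is that of Ji and Telgarsky (2019), applied after a shift. The convergence of the NGD gradient to the minimum-norm point, used in our warm-up, is known (Ji and Telgarsky, 2021; Sakabe, 2026, Corollary 3.5). The fast large-step rates of Kale et al. (2026) and Musat and Boumal (2026) concern the loss, which can be tiny while the margin is far from maximal.

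**Spectral Step Sizes.** Using reciprocal eigenvalue estimates as step sizes is the idea of limited memory steepest descent (Fletcher, 2012). Gu (2026) studies superlinear convergence of related cyclic rules. Our estimates come from a regularized polynomial fit, in the spirit of Scieur et al. (2016). We then move the roots onto a real interval, a classical device due to Fejér. The Hessian comparison in Lemma 5.2 is of the type used by Bach (2010).

**Other Solvers.** For the dual problem, Frank–Wolfe variants converge linearly (Lacoste-Julien and Jaggi, 2015), and the active-set method of Wolfe (1976) terminates finitely. These methods manipulate the weights of individual samples. Our results concern dynamics that can only follow the current loss gradient and rescale the parameter.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\hat w=w/\|w\|$ and $[n]=\{1,\dots,n\}$. The orthogonal projection onto a subspace $V$ is $P_V$.

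**Problem Setup.** The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, with $n\ge2$ and $\|x_i\|\le1$. Put $z_i=y_ix_i$ and $\gamma(w)=\min_i\langle\hat w,z_i\rangle$. Our only standing assumption is the following.

**Assumption 3.1 (linear separability).** $\gamma^\star:=\max_{\|w\|=1}\gamma(w)>0$.

Let $w^\star$ be the maximizer. By minimax duality, $p:=\gamma^\star w^\star$ is the minimum-norm point of $\operatorname{conv}\{z_i\}$. The shifted points $a_i:=z_i-p$ satisfy $\langle a_i,p\rangle\ge0$, and hence $\|a_i\|\le1$. Moreover,
$$\tfrac{\gamma^\star}{2}\|\hat w-w^\star\|^2\le\gamma^\star-\gamma(w)\le\|\hat w-w^\star\|.\tag{1}$$
The left inequality follows from $\gamma(w)\le\langle\hat w,p\rangle$, and the right one from $\|z_i\|\le1$.

For the loss $\mathcal L(w)=\frac1n\sum_ie^{-\langle w,z_i\rangle}$, the negative normalized gradient, or *velocity*, is
$$g(w)=-\frac{\nabla\mathcal L(w)}{\mathcal L(w)}=\sum_iq_i(w)z_i,\qquad q_i(w)=\frac{e^{-\langle a_i,w\rangle}}{\sum_je^{-\langle a_j,w\rangle}}.$$
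We consider methods of the form
$$w(0)=0,\qquad w(t+1)=c_t\big(w(t)+\eta_t\,g(w(t))\big),\qquad c_t>0,\ \eta_t\ge0.\tag{2}$$
An *NGD step* means $c_t=\eta_t=1$. PRGD has the form (2) with bounded $\eta_t$, because its projection onto a centered ball is a rescaling.

For comparison, we record the hypothesis of Wang, Min and Wu (2024). Let $\mathcal I=\{i:\langle w^\star,z_i\rangle=\gamma^\star\}$ index the support vectors.

**Assumption 3.2 (non-degenerate data; not needed for SRGD).** (a) $w^\star=\sum_{i\in\mathcal I}\alpha_iz_i$ with all $\alpha_i>0$. (b) The support vectors span all the data.

## 4 Motivations and the Algorithm

**Dataset 1.** $z_1=z_2=(\frac12,\omega)$ and $z_3=(\frac12,-\omega)$, where $0<\omega\le\frac12$.

Here $w^\star=(1,0)$ and $g(w)=(\frac12,\psi(w_2))$, where $\psi$ is decreasing and vanishes at $v^\star=\frac{\log2}{2\omega}$.

*The Velocity on the Attractor.* NGD is attracted to the line $w_2=v^\star$, which misses the max-margin axis. PRGD accelerates by leaving this line. On the line, however, the velocity is exactly parallel to $w^\star$. If we locate the line accurately, one very long step gives an accurate direction. Locating it is a smooth root-finding problem, which can be solved superlinearly.

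*The Role of Rescaling.* On general data, samples with zero dual variable pollute the velocity. Moving along $w^\star$ does not suppress those that lie on the margin. A large rescaling does suppress them, but it also throws $w_2$ far from $v^\star$.

*Landing on the Axis.* We therefore aim at the nearby line where $\psi(w_2)=-\theta w_2$, for a tiny $\theta>0$. From there, a step of size $1/\theta$ lands exactly on $w_2=0$, and rescaling then leaves $w_2$ unchanged. This line is the attractor of the update
$$U_{\eta,\theta}(w):=(1+\eta\theta)\,w+\eta\,g(w),$$
which has the form (2).

**Algorithm 1: Spectral Rescaling Gradient Descent (SRGD).**

*Input:* an integer memory $k\ge1$, a number $\kappa\ge2$, and a warm-up length $T_{\rm w}$. Set
$$L=12k\log(8\kappa),\qquad\varepsilon_j=\exp\big(-L(3/2)^j\big),\qquad m=\lceil8\kappa^2L\rceil.$$

*Warm-up Phase.* Take $T_{\rm w}$ NGD steps from $0$.

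*Acceleration Phase.* For $J=2,4,8,\dots$, put $\theta=\theta_J:=\varepsilon_{J-1}$ and run *epoch $J$*:

1. **Settle.** Take $m$ NGD steps.
2. **Sweep.** Run $\mathrm{Sweep}(\varepsilon_j,\theta)$ for $j=0,\dots,J-1$.
3. **Leap and rescale.** Set $w\leftarrow2^J\big(w+\theta^{-1}g(w)\big)$.

**Subroutine $\mathrm{Sweep}(\varepsilon,\theta)$**, started at $w^{(0)}$:

1. For $j=0,\dots,k$, set $w^{(j+1)}=U_{1,\theta}(w^{(j)})$ and $s_j=g(w^{(j+1)})-g(w^{(j)})$.
2. Let $b\in\mathbb R^k$ minimize $\|s_k+\sum_{j=0}^{k-1}b_js_j\|^2+\varepsilon^4\|b\|^2$.
3. Let $\zeta_1,\dots,\zeta_k\in\mathbb C$ be the roots of $\chi(\zeta)=\zeta^k+\sum_{j=0}^{k-1}b_j\zeta^j$. Let $\beta_i$ be the point of $[\frac1{4\kappa},1]$ nearest to $1-\zeta_i$.
4. Starting from $w^{(k+1)}$, apply $U_{1/\beta_i,\theta}$ for $i=1,\dots,k$.

A sweep has $2k+1$ steps. Every step of SRGD has the form (2) and evaluates one gradient. No Hessians or trial points are used.

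## 5 Velocity Analysis

We now show that the picture of Section 4 holds for all separable data. The proofs are in Appendix A.

**Definition 5.1.** Let $\mathcal F$ be the set of indices that have positive weight in some representation of $p$ as a convex combination of the $z_i$. Put $V=\operatorname{span}\{a_i:i\in\mathcal F\}$ and $r=\dim V$. Define the *reduced loss* and the *gap* by
$$f(v)=\log\sum_{i\in\mathcal F}e^{-\langle a_i,v\rangle}\quad(v\in V),\qquad\Delta(w)=\min_{j\notin\mathcal F}\langle a_j,w-P_Vw\rangle.$$
Also set
$$\sigma=\max_{\nu\perp V,\ \|\nu\|=1}\ \min_{j\notin\mathcal F}\langle a_j,\nu\rangle,\qquad\tau=\min_{j\notin\mathcal F}\langle a_j,p\rangle.$$
If $\mathcal F=[n]$, take $\Delta=+\infty$ and $\sigma=\tau=1$. Derivatives of $f$ are taken within $V$.

**Lemma 5.2.**

(i) We have $V\perp p$, $\mathcal F\subseteq\mathcal I$, $r<\min\{|\mathcal F|,d\}$, $0\le\tau\le\sigma\le1$ and $\sigma>0$.

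(ii) The function $f$ has a unique minimizer $v^\star$. For all $v,u\in V$, we have $0\prec\nabla^2f(v)\preceq I$ and
$$e^{-2\|u\|}\nabla^2f(v)\preceq\nabla^2f(v+u)\preceq e^{2\|u\|}\nabla^2f(v).\tag{3}$$

Let $\mu$ be the least eigenvalue of $\nabla^2f(v^\star)$, with $\mu=1$ if $r=0$. Define
$$\kappa^\star=\max\{2,\ 1/\mu,\ \|v^\star\|\}.$$

**Theorem 5.3 (Velocity Analysis).** Write $\xi(w)=g(w)-p+\nabla f(P_Vw)$ and $\pi(w)=\sum_{j\notin\mathcal F}q_j(w)$.

(i) For every $w$, $\ \|\xi(w)\|\le2\pi(w)\le2n\,e^{\|P_Vw\|-\Delta(w)}$.

(ii) Let $\kappa\ge\kappa^\star$ and $0<\theta\le1/(16\kappa^2)$. There is $v_\theta\in V$ with $\nabla f(v_\theta)=\theta v_\theta$ and $\|v_\theta-v^\star\|\le4\kappa^2\theta$. The operators $H=\nabla^2f(v_\theta)$ and $K=H-\theta I$ have spectra in $[\frac1{4\kappa},1]$. Whenever $u=P_Vw-v_\theta$ has norm at most $\frac12$,
$$g(w)=p-\theta v_\theta-Hu+e,\qquad\|e\|\le2\|u\|^2+\|\xi(w)\|.\tag{4}$$

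The next result is the source of the doubly exponential rate. It needs neither distinct eigenvalues nor linear independence of the $s_j$.

**Proposition 5.4 (One sweep).** In the setting of Theorem 5.3(ii), let $k\ge\max\{r,1\}$ and $0<\varepsilon\le\varepsilon_0$. Start $\mathrm{Sweep}(\varepsilon,\theta)$ at a point with $\|u\|\le\varepsilon$. As long as its steps are taken from points with $\|\xi\|\le\varepsilon^2$, they lead to points with $\|u\|\le\frac13$. If this holds for all $2k+1$ steps, the sweep ends with $\|u\|\le\varepsilon^{3/2}$.

## 6 Convergence Analysis

### 6.1 Doubly Exponentially Fast Margin Maximization of SRGD

**Theorem 6.1 (SRGD, Main Result).** Suppose Assumption 3.1 holds. Let $k\ge\max\{r,1\}$; for instance, take $k=d$ or $k=|\mathcal I|$. Let $\kappa\ge\kappa^\star$ and $D=4\kappa+\log(2n)+5L$. Assume that one of the following holds:

- (W1) $T_{\rm w}\ge2(n/\sigma)^2e^{2D}\log n$;
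- (W2) $\tau>0$ and $T_{\rm w}\ge200(\kappa/\tau)^2\log n+2D/\tau$.

Epoch $J$ of SRGD ends at time $t_J=T_{\rm w}+(m+1)\log_2J+(2k+1)(2J-2)$, and for every $t\ge t_J$,
$$\gamma^\star-\gamma(w(t))\le\|\hat w(t)-w^\star\|\le\frac{\kappa t}{\gamma^\star}\exp\Big(-\frac L3\Big(\frac32\Big)^J\Big).\tag{5}$$
In particular, for all sufficiently large $t$,
$$\gamma^\star-\gamma(w(t))\le\|\hat w(t)-w^\star\|\le\exp\big(-e^{t/(40k)}\big).\tag{6}$$

Appendix B.1 contains the full proof. It has three parts.

- The warm-up brings $P_Vw$ near $v^\star$ and creates an initial gap.
- Within an epoch the gap makes $\xi$ negligible. The $J$ sweeps then locate $v_\theta$ to accuracy $\theta^{3/2}$.
- The leap adds about $p/\theta$ to $w$ and nearly cancels $P_Vw$. The rescaling can therefore enlarge the gap while keeping $P_Vw$ bounded. Every epoch needs the same number of settling steps, so the conditioning drops out of the exponent.

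The parameters $\kappa$ and $T_{\rm w}$ can be found automatically. *Restarted SRGD* tries the pairs $(\kappa,T_{\rm w})\in\{2,4,8,\dots\}^2$ in order of increasing product, starting each run from $0$. At each time $t\ge t_2$ of the current run, with $J$ the last completed epoch, it checks
$$\min_{s<t}\|g(w(s))\|-\gamma(w(t))\le2\kappa^2t\sqrt{\theta_J}.\tag{7}$$
It moves to the next pair when the check fails. The check uses only quantities that arise in computing the gradients.

**Theorem 6.2 (No tuning).** On every separable dataset, Restarted SRGD with $k=\min\{n,d\}$, or with any $k\ge\max\{r,1\}$, restarts finitely often. It satisfies (6) for all sufficiently large $t$, where $t$ counts the steps of all runs.

**Remark 6.3.** The condition $\tau>0$ is equivalent to Assumption 3.2(a), which holds for almost every dataset (Soudry et al., 2018). In that case (W2) gives a warm-up polynomial in $k$, $\kappa$, $1/\tau$ and $\log n$. If $\tau=0$, our bound (W1) is exponential in $k$ and $\kappa$, though still independent of the target accuracy. We count gradient steps in exact arithmetic; accuracy $\epsilon$ still requires at least of order $\log(1/\epsilon)$ digits.

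### 6.2 Inefficiency of Bounded Step Sizes

The leaps of SRGD grow without bound. The next theorem shows that no choice of rescalings can replace them, even one that uses $w^\star$.

**Theorem 6.4 (Bounded Steps, Main Result).** Fix $\bar\eta>0$. Consider any sequence (2) with $\eta_0>0$ and all $\eta_t\le\bar\eta$. The following bounds hold for all $t\ge1$.

(a) Dataset 1 satisfies Assumption 3.2. If $\bar\eta\omega^2\le\frac12$, then $\|\hat w(t)-w^\star\|\ge\omega2^{-t-1}$.

(b) The dataset $z_1=(\frac14,0)$, $z_2=(\frac12,\frac12)$ violates only Assumption 3.2(b). On it, $\|\hat w(t)-w^\star\|\ge\frac14e^{-(1+\bar\eta)\sqrt t}$.

(c) The dataset $z_1=(\frac12,0)$, $z_2=(\frac12,\frac12)$ violates only Assumption 3.2(a). On it, $\|\hat w(t)-w^\star\|\ge1/(6+\bar\eta t)$.

By (1), the margin gap is at least $\gamma^\star/2$ times the square of each bound. Thus neither half of Assumption 3.2 can be dropped from the exponential guarantee for constant-step PRGD. The proof is in Appendix B.3.

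## 7 Concluding Remark

Gradient steps and norm rescalings suffice to maximize the margin doubly exponentially fast on every separable dataset, without knowledge of the solution. Our results are theoretical, and we do not claim that the exponent $1/(40k)$ is optimal. Natural next steps are to shorten the warm-up when $\tau=0$, to design a version suited to floating-point arithmetic, and to treat homogeneous networks.

# Appendix

## A Proofs in Section 5

### A.1 Proof of Lemma 5.2

(i) Averaging representations of $p$ gives weights $\alpha_i>0$, $i\in\mathcal F$, with $\sum_{\mathcal F}\alpha_ia_i=0$. Since every $\langle a_i,p\rangle$ is nonnegative, it must vanish for $i\in\mathcal F$. Hence $V\perp p$ and $\mathcal F\subseteq\mathcal I$. Together with the linear relation, this gives $r<\min\{|\mathcal F|,d\}$. The choice $\nu=w^\star$ shows $\sigma\ge\tau\ge0$, and $\sigma\le1$ because $\|a_j\|\le1$.

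Suppose $\sigma=0$. By separation in $V^\perp$, some convex combination $\sum_{j\notin\mathcal F}\lambda_ja_j$ lies in $V$. Write it as $\sum_{\mathcal F}\lambda_i'a_i$. For large $M$, the relation
$$\sum_{j\notin\mathcal F}\lambda_ja_j+\sum_{i\in\mathcal F}(M\alpha_i-\lambda_i')a_i=0$$
has nonnegative coefficients. After normalization it represents $p$ with positive weight outside $\mathcal F$, a contradiction.

(ii) Let $h\in V$ be a unit vector. The numbers $\langle a_i,h\rangle$, $i\in\mathcal F$, are not all zero and have $\alpha$-weighted sum zero, so they take both signs. By compactness of the unit sphere, $f(v)\ge\max_{\mathcal F}\langle-a_i,v\rangle$ is coercive.

With weights $\tilde q_i(v)\propto e^{-\langle a_i,v\rangle}$ on $\mathcal F$, the Hessian is a variance:
$$h^\top\nabla^2f(v)h=\min_{c\in\mathbb R}\sum_{i\in\mathcal F}\tilde q_i(v)\big(\langle a_i,h\rangle-c\big)^2\in(0,1].$$
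So the minimizer exists and is unique. Since $\tilde q_i(v+u)/\tilde q_i(v)\in[e^{-2\|u\|},e^{2\|u\|}]$, the same formula gives (3). ∎

We record a consequence. Integrating (3) and using $(1-e^{-s})/s\ge1/(1+s)$ gives
$$\nabla f(v)=\bar H(v-v^\star),\qquad\frac{\mu}{1+2\|v-v^\star\|}\,I\preceq\bar H\preceq I,\tag{8}$$
where $\bar H$ is the average Hessian on the segment from $v^\star$ to $v$.

### A.2 Proof of Theorem 5.3

(i) If $\mathcal F=[n]$, then $\xi=0$. Otherwise let $\bar a_{\rm in}$ and $\bar a_{\rm out}$ be the means of the $a_i$ under $q(w)$, conditioned on $\mathcal F$ and on its complement. Then $\bar a_{\rm in}=-\nabla f(P_Vw)$ and $g-p=(1-\pi)\bar a_{\rm in}+\pi\bar a_{\rm out}$. So $\xi=\pi(\bar a_{\rm out}-\bar a_{\rm in})$ has norm at most $2\pi$.

Since $0\in\operatorname{conv}\{a_i\}$, we have $\sum_ie^{-\langle a_i,w\rangle}\ge1$. Hence $q_j\le e^{-\langle a_j,w\rangle}\le e^{\|P_Vw\|-\Delta(w)}$ for $j\notin\mathcal F$.

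(ii) On the ball $\|v-v^\star\|\le\frac14$, (3) gives $\frac1{2\kappa}I\preceq\nabla^2f\preceq I$. The map $\Psi(v)=v-\nabla f(v)+\theta v$ is therefore $(1-\frac1{4\kappa})$-Lipschitz there. Also $\|\Psi(v^\star)-v^\star\|\le\theta\kappa\le\frac1{16\kappa}$, so $\Psi$ maps the ball into itself. Its fixed point $v_\theta$ satisfies $\|v_\theta-v^\star\|\le4\kappa\cdot\theta\kappa$. The bounds on the spectra follow from $\theta\le\frac1{4\kappa}$.

For $\|u\|\le\frac12$ and $s\in[0,1]$, (3) gives $\|\nabla^2f(v_\theta+su)-H\|\le e^{2s\|u\|}-1\le4s\|u\|$. Integration yields $\|\nabla f(v_\theta+u)-\theta v_\theta-Hu\|\le2\|u\|^2$, which proves (4). ∎

### A.3 Proof of Proposition 5.4

Put $\Lambda=4\kappa\ge8$, so that $\varepsilon\le(2\Lambda)^{-12k}$. Put $A=I-K$. By (4) and $p\perp V$, the update $U_{\eta,\theta}$ acts on $u$ as
$$u^+=(I-\eta K)u+\eta P_Ve.\tag{9}$$

**Step I. The iterates stay close.** Let $u_j,e_j$ correspond to $w^{(j)}$. If $\|u_j\|\le\varepsilon$, then $\|e_j\|\le3\varepsilon^2$ and $\|u_{j+1}\|\le(1-1/\Lambda)\varepsilon+3\varepsilon^2\le\varepsilon$. By induction, for $j\le k+1$,
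$$\|u_j\|\le\varepsilon,\qquad\|u_j-A^ju_0\|\le3j\varepsilon^2.\tag{10}$$

Let $u_0'=u_{k+1},u_1',\dots,u_k'$ be the iterates of the last $k$ steps, and put $R_i=(2\Lambda)^i\varepsilon\le\frac13$. We have $1/\beta_i\le\Lambda$ and $\|I-K/\beta_i\|\le\Lambda$. If $\|u'_{i-1}\|\le R_{i-1}$, the remainder $e$ in step $i$ has norm at most $3R_{i-1}^2$. Thus
$$\|u_i'\|\le\Lambda R_{i-1}+3\Lambda R_{i-1}^2\le R_i.$$
This proves the first claim.

**Step II. The fitted polynomial nearly annihilates $u_0$.** By (4) and (9),
$$s_j=HKu_j-HP_Ve_j+e_{j+1}-e_j.$$
With (10), this gives $\|s_j-HKA^ju_0\|\le(3j+9)\varepsilon^2\le12k\varepsilon^2$ for $j\le k$. So every polynomial $\phi(\zeta)=\sum_{j\le k}\phi_j\zeta^j$ satisfies
$$\Big\|\sum_j\phi_js_j-HK\phi(A)u_0\Big\|\le12k\varepsilon^2\sum_j|\phi_j|.\tag{11}$$

The monic polynomial $\zeta^{k-r}\det(\zeta I-A)$ annihilates $A$. Its roots lie in $[0,1]$, so its coefficients have absolute sum at most $2^k$. By (11), its value in the regression of the sweep is at most $(144k^2+1)4^k\varepsilon^4\le(13k2^k\varepsilon^2)^2$.

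The minimizer $\chi$ therefore has residual at most $13k2^k\varepsilon^2$, and $\|b\|\le13k2^k$. Its coefficients have absolute sum at most $1+\sqrt k\|b\|\le14k^22^k$. Applying (11) to $\chi$ and using $\|(HK)^{-1}\|\le\Lambda^2$, we get
$$\|\chi(A)u_0\|\le181k^32^k\Lambda^2\varepsilon^2.\tag{12}$$

**Step III. Moving the roots does no harm.** Let $\Pi(\lambda)=\prod_i(1-\lambda/\beta_i)$. Projection of $\mathbb C$ onto $[1/\Lambda,1]$ is nonexpansive. For $\lambda$ in this interval we therefore have $|\beta_i-\lambda|\le|1-\zeta_i-\lambda|$, and so $|\Pi(\lambda)|\le\Lambda^k|\chi(1-\lambda)|$. Since $K$ is symmetric with spectrum in the interval,
$$\|\Pi(K)u_0\|\le\Lambda^k\|\chi(A)u_0\|.\tag{13}$$

**Step IV. The final bound.** Unrolling (9) over the last $k$ steps gives
$$\|u_k'-\Pi(K)u_{k+1}\|\le\sum_{i=1}^k3\Lambda^{k-i+1}R_{i-1}^2\le3k(2\Lambda)^{2k}\varepsilon^2.$$
The operator $A$ commutes with $\Pi(K)$ and has norm at most $1$. So (10) gives
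$$\|\Pi(K)u_{k+1}\|\le\|\Pi(K)u_0\|+6k\Lambda^k\varepsilon^2.$$
Combining these with (12) and (13),
$$\|u_k'\|\le190k^3(2\Lambda)^{3k}\varepsilon^2\le(2\Lambda)^{6k}\varepsilon^2\le\varepsilon^{3/2}.$$
The middle inequality uses $2\Lambda\ge16$, $190\le16^2$ and $k^3\le16^k$. ∎

## B Proofs in Section 6

### B.1 Proof of Theorem 6.1

Write $v=P_Vw$ and $\Delta_J=3\kappa+\log(2n)+2L(3/2)^J$. Note that $L>33$. We show that epoch $J$ starts at a point satisfying
$$\|v-v^\star\|\le\kappa+1,\qquad\Delta(w)\ge\Delta_J+1.\tag{$E_J$}$$

**Step I. The warm-up establishes $(E_2)$.** The function $\Phi(w)=\log\sum_ie^{-\langle a_i,w\rangle}$ is convex, $1$-smooth and nonnegative. It has $\Phi(0)=\log n$ and $\nabla\Phi=p-g$. Put $g_t=g(w(t))$. Along NGD, the standard inequality for smooth convex functions gives
$$\begin{aligned}\Phi(w(t))-\Phi(w(t+1))&\ge\langle g_{t+1}-p,g_t\rangle+\tfrac12\|g_t-g_{t+1}\|^2\\&=\tfrac12\|g_t-p\|^2+\tfrac12\big(\|g_{t+1}\|^2-\|p\|^2\big).\end{aligned}$$
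Cocoercivity gives $\langle g_t-g_{t+1},g_t\rangle\ge\|g_t-g_{t+1}\|^2$, so $\|g_t\|$ is nonincreasing. Also $\|g_t-p\|^2\le\|g_t\|^2-\|p\|^2$, because $\langle g_t-p,p\rangle\ge0$.

Let $T=T_{\rm w}$ and $\delta=\sqrt{2\log n/T}$. Summing over $t<T$ and using Cauchy–Schwarz, we obtain
$$\Phi(w(T))\le\log n,\qquad\|g_T-p\|\le\delta,\qquad\sum_{t<T}\|g_t-p\|\le T\delta.$$

At time $T$, pairing $g_T-p$ with the vector $\nu$ that attains $\sigma$ gives $\pi\le\delta/\sigma$. Theorem 5.3(i) then gives $\|\nabla f(v)\|\le3\delta/\sigma$. Each of (W1) and (W2) implies $\delta\le\sigma/(10\kappa)$, so $\|\nabla f(v)\|<1/(3\kappa)$. By (8), this forces $\|v-v^\star\|<1$.

Now let $j\notin\mathcal F$.

- Under (W1), $e^{-\langle a_j,w(T)\rangle}=q_je^{\Phi(w(T))}\le n\delta/\sigma\le e^{-D}$.
- Under (W2), $\langle a_j,w(T)\rangle=\sum_{t<T}\langle a_j,g_t\rangle\ge T(\tau-\delta)\ge T\tau/2\ge D$.

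In both cases $\Delta(w(T))\ge D-\|v\|\ge D-\kappa-1\ge\Delta_2+1$. This proves $(E_2)$.

**Step II. Epoch $J$ turns $(E_J)$ into $(E_{2J})$.** Let $\theta=\theta_J$, so that $\varepsilon_J=\theta^{3/2}$ and $\theta\le\varepsilon_0^{3/2}$. Since $(3/2)^{J-1}\ge(J+1)/2$, we have $1/\theta\ge(8\kappa)^{6k(J+1)}$. This implies
$$16\kappa^2\theta\le1,\qquad m\theta\le1,\qquad10k\kappa J\theta\le1,\qquad4^{J+1}\sqrt\theta\le1.\tag{14}$$
The parameters $\eta$ of the updates $U_{\eta,\theta}$ in the sweeps sum to at most $J(k+1+4k\kappa)\le5k\kappa J$. Including the settling steps and the leap, the sum is at most $3/\theta$.

We claim that every step of the epoch is taken from a point with
$$\|v\|\le3\kappa,\qquad\Delta(w)\ge\Delta_J.\tag{15}$$
At such a point, Theorem 5.3(i) gives $\|\xi\|\le\varepsilon_J^2=\theta^3$. The claim holds at the start by $(E_J)$. We argue by induction on the steps; each bound on an iterate below uses (15) only at earlier iterates.

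*The gap.* Before the final rescaling, each step changes $w_\perp=w-P_Vw$ to
$$c\,w_\perp+\eta p+\eta(\xi-P_V\xi),\qquad c\ge1.$$
Since $\Delta\ge0$ and $\langle a_j,p\rangle\ge0$, the gap drops by at most $\eta\theta^3$. The total drop is at most $3\theta^2\le1$. So $\Delta\ge\Delta_J$ up to and including the leap.

*Settling.* Suppose $\|v-v^\star\|\le\kappa+1$. By (8) and $2\kappa+3\le4\kappa$,
$$\|v^+-v^\star\|\le\Big(1-\frac1{4\kappa^2}\Big)\|v-v^\star\|+\theta^3\le\kappa+1.$$
Hence $\|v\|\le3\kappa$ persists. After $m$ steps,
$$\|v-v^\star\|\le(\kappa+1)e^{-2L}+4\kappa^2\theta^3\le5\kappa^2\varepsilon_0^2.$$
Theorem 5.3(ii) now gives $\|v-v_\theta\|\le9\kappa^2\varepsilon_0^{3/2}\le\varepsilon_0$.

*Sweeping.* Proposition 5.4 applies successively with $\varepsilon=\varepsilon_0,\dots,\varepsilon_{J-1}$. It keeps $\|v-v_\theta\|\le\frac13$, hence $\|v\|\le\kappa+1$. This completes the proof of (15). The sweeps end with $\|u\|\le\varepsilon_J=\theta^{3/2}$.

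*Leaping.* At the point from which the leap is taken, (4) gives
$$\|g(w)-p+\theta v\|=\|-Ku+e\|\le\theta^{3/2}+3\theta^3\le2\theta^{3/2}.$$
Consequently,
$$\big\|P_V\big(w+\theta^{-1}g(w)\big)\big\|\le2\sqrt\theta,\qquad\|g(w)-p\|\le4\kappa\theta.\tag{16}$$
After multiplication by $2^J$, (14) gives $\|v\|\le1$, so $\|v-v^\star\|\le\kappa+1$. The gap is positively homogeneous, so it becomes at least $2^J\Delta_J\ge\Delta_{2J}+1$. This is $(E_{2J})$.

**Step III. The directional error.** Write SRGD in the form (2), and put $C_s=c_0\cdots c_{s-1}\ge1$. Then $w(t)$ is a positive multiple of
$$\sum_{s<t}\frac{\eta_s}{C_s}\,g_s.$$
Every step satisfies $\eta_s\|g_s-p\|\le4\kappa$. For leaps this is (16). For the other steps it follows from $\eta_s\le4\kappa$ and $\|g_s-p\|\le1$. The component of the sum orthogonal to $w^\star$ therefore has norm at most $4\kappa t$.

Let $s_J=t_J-1$ be the time of the leap in epoch $J$. Earlier leaps contribute a factor of at most $2^J$ to $C_{s_J}$. By (14), the sweeps of each epoch contribute at most $e^{1/2}<2$. Thus $C_{s_J}\le J2^J\le4^J$.

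All $g_s$ satisfy $\langle g_s,w^\star\rangle\ge\gamma^\star$. For $t\ge t_J$, the component of the sum along $w^\star$ is therefore at least $\gamma^\star/(4^J\theta_J)$. The distance $\|\hat w-w^\star\|$ is at most the tangent of the acute angle between the two vectors, so
$$\|\hat w(t)-w^\star\|\le\frac{4^{J+1}\kappa t\,\theta_J}{\gamma^\star}\le\frac{\kappa t\sqrt{\theta_J}}{\gamma^\star}.$$
Since $\sqrt{\theta_J}=\exp(-\frac L3(3/2)^J)$, this and (1) prove (5).

**Step IV. The rate.** Epoch $J$ has $m+(2k+1)J+1$ steps, which gives the formula for $t_J$. If $t_J\le t<t_{2J}$, then
$$t\le12kJ+T_{\rm w}+(m+1)\log_2(2J).$$
So $J\ge t/(13k)$ for all large $t$. As $L>33$ and $\log(3/2)/13>1/33$,
$$\sqrt{\theta_J}\le\exp\big(-11e^{t/(33k)}\big).\tag{17}$$
Substituting into (5) proves (6) for large $t$. ∎

### B.2 Proof of Theorem 6.2

Consider a pair with $\kappa\ge\max\{\kappa^\star,1/\gamma^\star\}$ that satisfies (W1). By (16) and (5), the left side of (7) is at most
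$$4\kappa\theta_J+\kappa^2t\sqrt{\theta_J}\le2\kappa^2t\sqrt{\theta_J}.$$
This pair never fails the check. Only finitely many pairs precede it, so some run continues forever.

Whatever its parameters, that run satisfies (7) at all its times $t\ge t_2$. Every velocity lies in $\operatorname{conv}\{z_i\}$ and so has norm at least $\gamma^\star$. Hence (7) and (1) give
$$\|\hat w(t)-w^\star\|^2\le\frac{4\kappa^2t\sqrt{\theta_J}}{\gamma^\star}.$$
The bound (17) depends only on the epoch lengths, so it applies to this run. The earlier runs shift time by a constant. Since $1/33>1/40$, (6) follows for all large total times. ∎

### B.3 Proof of Theorem 6.4

In all three datasets $w^\star=(1,0)$, and $w_1(t)>0$ for $t\ge1$. Let $\rho=w_2/w_1$ be the slope of $w$. Rescaling leaves $\rho$ unchanged. A gradient step replaces $\rho$ by a convex combination of $\rho$ and the slope of $g(w)$. For $\rho\ge0$,
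$$\|\hat w-w^\star\|\ge\frac{\rho}{\sqrt{1+\rho^2}}\ge\frac12\min\{\rho,1\}.$$
It therefore suffices to bound $\rho(t)$ from below.

(a) Here $g=(\frac12,\psi(w_2))$ with $\psi(0)=\omega/3$. Also $|\psi'|\le\omega^2$, because $-\psi'$ is the variance of a variable with values $\pm\omega$. For $w_2\ge0$, the condition $\bar\eta\omega^2\le\frac12$ gives
$$\rho^+\ge\frac{w_2/2+\eta\omega/3}{w_1+\eta/2}\ge\min\Big\{\frac\rho2,\frac{2\omega}3\Big\}.$$
Since $\rho(1)=2\omega/3$, induction gives $\rho(t)\ge\omega2^{-t}$.

(b) The iterates lie in the cone $0\le w_2\le w_1$. Thus $q_2=1/(1+e^{w_1/4+w_2/2})\ge\frac12e^{-w_1}$. The slope of $g$ is $2q_2/(1+q_2)\ge q_2$. Fix a horizon $T\ge1$.

- If $w_1\le\sqrt T$, then $\rho^+\ge\min\{\rho,\frac12e^{-\sqrt T}\}$.
- If $w_1>\sqrt T$, then $\rho^+\ge w_2/(w_1+\bar\eta)\ge\rho\,e^{-\bar\eta/\sqrt T}$.

Since $\rho(1)=\frac23$, induction gives $\rho(t)\ge\frac12e^{-\sqrt T-\bar\eta t/\sqrt T}$. Now take $T=t$.

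(c) The slope of $g$ is $q_2=1/(1+e^{w_2/2})$, and $w_2>0$ for $t\ge1$.

- If $w_2<1$, then $q_2>\frac13$, so $1/\rho^+\le\max\{1/\rho,3\}$.
- If $w_2\ge1$, then $1/\rho^+\le(w_1+\bar\eta/2)/w_2\le1/\rho+\bar\eta/2$.

Since $\rho(1)=\frac12$, we get $1/\rho(t)\le3+\bar\eta t/2$. ∎
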